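\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ar}{\leftarrow}
\newcommand{\no}{\mathit{not}\,}
\newcommand{\que}{\;?\!\!-}
\newcommand{\At}{\mathit{At}}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\SEM}{\mathit{SEM}}
\newcommand{\SET}{\mathit{SET}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\PPAD}{\mathrm{PPAD}}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\title{A Complexity Trichotomy for Total, Modular and Supported\\ Extensions of Answer Set Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resource-based answer set semantics was designed so that every normal logic program has models and queries can be answered top-down, at the complexity of answer set programming. In this paper we determine how far these aims can be met. We consider, for finite ground programs, all modular semantics whose models always exist, are supported, and include the answer sets. If the models of each program form an anti-chain, then query answering is $\Sigma^p_2$-hard and generating a model is $\FP^{\NP}$-hard. Some such semantics has a correct and complete proof procedure with short, efficiently checkable derivations if and only if $\NP=\coNP$. Suppose instead that we only forbid a model, together with what it derives in $k$ further steps, to lie inside another model. For every fixed finite $k\geq 1$, query answering can then be in $\NP$, but generating a model is $\PPAD$-hard whichever semantics is chosen. For $k=\infty$, generation in polynomial time becomes possible. All the lower bounds are attained. The middle case rests on an existence theorem for normal programs, which we prove by Brouwer's fixed point theorem, and comes with a tabled top-down procedure.
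\end{abstract}

\section{Introduction}

In answer set programming (ASP), a problem is described by a logic program and its solutions are the answer sets of the program \cite{GL88}. Unlike Prolog, ASP does not lend itself to goal-oriented computation. An odd cycle through negation, anywhere in the program, may destroy some or all of the answer sets, so the semantics lacks \emph{Relevance} \cite{Dix95}. Top-down procedures therefore restrict the class of programs \cite{BPS08}, work with approximations of answer sets \cite{GGMS09}, or add consistency checks to the query \cite{MG14}.

Another line of research changes the semantics, keeping the answer sets and adding enough models to make every program consistent. Examples are regular models \cite{YY94}, revised stable models \cite{PP05} and minimal hypotheses models \cite{PP11}; a family of such extensions is studied in \cite{AP14}. The \emph{resource-based answer set semantics} (RAS) of Costantini and Formisano \cite{CF15,CF16} retains much of ASP. Its models are two-valued and supported, they form an anti-chain, and they are built layer by layer. In \cite{CF16} a tabled procedure for sequences of queries is proposed, and the complexity and expressive power of RAS are stated to be those of ASP.

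This raises a question which goes beyond RAS: can any semantics have all these features? Hardness for the second level of the polynomial hierarchy is known for several individual proposals (cf., e.g., \cite{ELS98,AEFLM16}), but such results leave room for a better definition. Abstract argumentation even suggests that one exists. There, the cf2 semantics always has extensions, which include the stable ones, form an anti-chain, and can be verified in polynomial time \cite{BGG05,GW13}.

To see the difficulty, consider $\Pi_1=\{a\ar\no b.\ \ b\ar\no c.\ \ c\ar\no a.\}$, whose resource-based answer sets are $\{a\}$, $\{b\}$ and $\{c\}$. The program $\Pi_2=\Pi_1\cup\{a\ar b.\}$ has the answer set $\{a,b\}$. The derivation of $a$ from $\no b$ is still available in $\Pi_2$, and it cannot be continued without contradicting that assumption. Yet $\{a\}$ must be discarded, because $a$ has a second derivation inside a larger model. Such a derivation may be hard to find, and a semantics might avoid the search by choosing $\{c\}$ instead. We construct programs in which no safe choice of this kind is left.

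We then ask how much of the anti-chain property has to be given up. Let $M^{(k)}$ be the set $M$ together with what follows from it in $k$ inference steps, negation being evaluated in $M$. The \emph{$k$-Anti-chain} property says that, for a model $M$, the set $M^{(k)}$ is not contained in any other model. For $k=0$ this is the usual property. It turns out that one step is enough to return to $\NP$, and that the existence of models then becomes a fixed point problem of the same difficulty as finding a Nash equilibrium.

In summary, among the modular semantics of finite normal programs whose models always exist, are supported, and include the answer sets:
\begin{itemize}
\item with $k=0$, query answering is always $\Sigma^p_2$-hard and generating a model is always $\FP^{\NP}$-hard. Moreover, function-free programs express every $\Sigma^p_2$ property of finite structures. Thus neither RAS nor any replacement with these features has the complexity of ASP, unless $\NP=\coNP$;
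\item with fixed $1\leq k<\infty$, generating a model is always $\PPAD$-hard. We define a semantics that attains this bound, answers queries in $\NP$ by a top-down procedure, extends the well-founded semantics, and coincides with ASP in the absence of odd cycles;
\item with $k=\infty$, there is a semantics that answers queries in $\NP$ and generates a model in polynomial time.
\end{itemize}
The lower bounds for $k=0$ also hold if models are required to be classical models of the program, as in \cite{PP05}, instead of being supported.

Several of our tools have known ancestors. The construction for $k=0$ combines an odd cycle with the saturation technique of \cite{EG95}. Our layering adapts the SCC-recursive schema of \cite{BGG05}. Fixed point theorems have been used to obtain many-valued stable models \cite{MO12,CLM18}; here the outcome is a two-valued set with well-founded derivations. The $\PPAD$ lower bound starts from the \textsc{Pure-Circuit} problem \cite{DFHM22}, and passes through networks similar to the threshold games of \cite{PPe21}.

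The rest of the paper has the following structure. Section~\ref{back} fixes the properties under study. Section~\ref{main} presents the semantics, the procedure and the results, and Section~\ref{concl} concludes. Unless otherwise stated, programs are finite, ground and normal, and contain no constraints.

\section{Background on Extensions of Answer Set Semantics}\label{back}

A rule $r$ has the form $A\ar B_1,\ldots,B_m,\no C_1,\ldots,\no C_n$. Its head is $A$, and we put $\mathit{pos}(r)=\{B_1,\ldots,B_m\}$ and $\mathit{neg}(r)=\{C_1,\ldots,C_n\}$. The set of atoms of a program $\Pi$ is $\At(\Pi)$. The \emph{dependency graph} has a positive edge from $A$ to each $B_i$ and a negative edge from $A$ to each $C_j$. A cycle is \emph{odd} if it has an odd number of negative edges.

Rule $r$ is \emph{supported in} a set $M$ if $\mathit{pos}(r)\subseteq M$ and $\mathit{neg}(r)\cap M=\emptyset$. The heads of such rules form the set $T_\Pi(M)$. A set $M\subseteq\At(\Pi)$ is:
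\begin{itemize}
\item \emph{supported}, if $M\subseteq T_\Pi(M)$;
\item \emph{closed}, or a classical model, if $T_\Pi(M)\subseteq M$;
\item \emph{consistently supported}, if it can be enumerated so that each atom is the head of a rule supported in $M$ whose positive body atoms come earlier.
\end{itemize}
An \emph{MCS} is a maximal consistently supported set.

The reduct $\Pi^M$ is obtained by deleting the rules $r$ with $\mathit{neg}(r)\cap M\neq\emptyset$, and then all negative literals. Its least model is $\Gamma_\Pi(M)$, or simply $\Gamma(M)$, and $M$ is an \emph{answer set} if $\Gamma(M)=M$. The operator $\Gamma$ reverses inclusions. By induction on the enumeration, every consistently supported set satisfies
\begin{equation}\label{cs}
M\subseteq T_\Pi(M)\subseteq\Gamma(M).
\end{equation}
Hence every answer set $M$ is an MCS: if $N\supseteq M$ is consistently supported, then $N\subseteq\Gamma(N)\subseteq\Gamma(M)=M$.

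A \emph{splitting set} is a set $U$ of atoms that no edge leaves. The rules with head in $U$ form the subprogram $\Pi_U$. For $I\subseteq U$, the program $\Pi/I$ consists of the other rules, simplified as follows: a rule is deleted if one of its literals on $U$ is false in $I$, and otherwise these literals are deleted. Finally, let
\[
M^{(0)}=M,\qquad M^{(j+1)}=M^{(j)}\cup T_{\Pi^M}(M^{(j)}),\qquad M^{(\infty)}=\textstyle\bigcup_j M^{(j)}.
\]

A \emph{semantics} $\SEM$ maps each program $\Pi$ to a family of subsets of $\At(\Pi)$, called its \emph{models}.

\begin{definition}\label{post}
Let $k\in\{0,1,\ldots,\infty\}$. A semantics $\SEM$ is \emph{$k$-adequate} if the following hold for every program $\Pi$.
\begin{itemize}
\item \emph{Existence:} $\SEM(\Pi)\neq\emptyset$.
\item \emph{Conservativity:} every answer set of $\Pi$ is a model.
\item \emph{Support:} every model is supported.
\item \emph{Modularity:} for every splitting set $U$,
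\[\SEM(\Pi)=\{I\cup J: I\in\SEM(\Pi_U),\ J\in\SEM(\Pi/I)\}.\]
\item \emph{$k$-Anti-chain:} if $M,N$ are models and $M^{(k)}\subseteq N$, then $M=N$.
\end{itemize}
\end{definition}

The last property gets weaker as $k$ grows, and for $k=0$ we just call it \emph{Anti-chain}. Existence and Modularity imply \emph{Relevance}, which we take in the form needed for sequences of queries: $\SEM(\Pi_U)=\{M\cap U:M\in\SEM(\Pi)\}$ for every splitting set $U$.

\emph{Query answering} is credulous: given $\Pi$ and queries $\que L_1,\ldots,\que L_j$, where the $L_i$ are literals on $\At(\Pi)$, decide whether one model satisfies all of them. \emph{Model checking} asks whether $M\in\SEM(\Pi)$, and \emph{model generation} asks for any one model. A proof procedure is \emph{polynomially bounded} if every successful sequence of queries has a derivation of polynomial size, and derivations can be checked in polynomial time. A correct and complete procedure of this kind exists exactly when query answering is in $\NP$.

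\section{Total Semantics and Their Cost}\label{main}

A modular semantics is determined by what it does on single components. Call a program \emph{connected} if it is empty or its dependency graph is strongly connected. A \emph{base} $b$ maps every connected program $\Pi$ to a family of subsets of $\At(\Pi)$, with $b(\emptyset)=\{\emptyset\}$. Every base has a unique modular extension $b^*$ to all programs (Lemma~\ref{layer}). Its models are obtained by choosing a set for a bottom component, simplifying the program, and repeating.

By RAS we mean $b^*$, where $b(\Pi)$ is the family of MCSs of $\Pi$.\footnote{In \cite{CF16} the layers are fixed in advance, whereas we decompose again after each simplification, so that Modularity holds exactly. That paper also identifies resource-based answer sets with the MCSs of the whole program. This is a different semantics, since $\{a\}$ is an MCS of $\{a\ar\no b.\ \ b.\}$. Theorem~\ref{zero}(a) applies to all three versions.} Maximality refers to all the supersets of a candidate. We replace it with a condition that can be tested directly.

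\begin{definition}[Settled set]
A set $M$ is \emph{settled} for $\Pi$ if it is consistently supported and $\Gamma(T_\Pi(M))\subseteq M$.
\end{definition}

In terms of resources, $\no C$ is in doubt as soon as $C$ is one rule away from $M$. A settled set contains everything that can be derived without using a negation which is in doubt. Answer sets are settled.

For instance, consider $\{a\ar\no c.\ \ b\ar a.\ \ c\ar b.\}$. This program has no answer set, and the well-founded semantics leaves every atom undefined. Neither $\emptyset$ nor $\{a\}$ is settled, since $\no c$ is not in doubt for them. The set $\{a,b\}$ is settled, and it is also the resource-based answer set. The two notions do not always agree: the only settled set of $\Pi_1$ is $\emptyset$.

\begin{definition}[Settled semantics]
For connected $\Pi$, let $b_1(\Pi)$ consist of the answer sets of $\Pi$ if there is no odd cycle, and of the settled sets otherwise. The \emph{settled semantics} is $\SET=b_1^*$.
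\end{definition}

As in \cite{CF16}, queries are answered in a context recorded in a table.

\begin{definition}[Top-down procedure]\label{proc}
A \emph{table} is a triple $(U,I,\Pi')$ which lists the decided atoms, the true atoms among them, and the residual program. Initially it is $(\emptyset,\emptyset,\Pi)$. A query $\que L$ on the atom $A$ is treated as follows.
\begin{enumerate}
\item While $A\notin U$, perform an \emph{expansion}. Follow the dependencies of $A$ in $\Pi'$ to a strongly connected component $K$ that no edge leaves (take $K=\{A\}$ if $A$ does not occur in $\Pi'$). Choose $J\in b_1(\Pi'_K)$, and replace the table with $(U\cup K,\ I\cup J,\ \Pi'/J)$.
\item If $L$ is true in $I$, succeed and pass the table to the next query. Otherwise backtrack on a choice of $J$, possibly one made for an earlier query.
\end{enumerate}
\end{definition}

Only rules on which the queries depend affect a derivation. The proofs of all the results below are in Appendix~\ref{proofs}.

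\subsection{Properties of the settled semantics}

\begin{theorem}\label{exist}
Every program has a settled set. Computing one is $\PPAD$-complete.
\end{theorem}

\begin{theorem}\label{set}
The semantics $\SET$ has the following properties.
\begin{itemize}
\item[(a)] It is $1$-adequate and its models are settled sets. They contain all the true atoms and none of the false atoms of the well-founded model. On programs without odd cycles they are exactly the answer sets.
\item[(b)] Model checking takes polynomial time, and model generation is in $\PPAD$.
\item[(c)] The procedure of Definition~\ref{proc} is correct and complete: a sequence of queries has a successful derivation iff one model satisfies all of them. A derivation has at most $|\At(\Pi)|$ expansions, each checkable in polynomial time.
\end{itemize}
\end{theorem}

\subsection{Properties of all adequate semantics}

The next theorem shows that the look-ahead cannot be removed, unless $\NP=\coNP$. Its first part does not even require Relevance.

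\begin{theorem}\label{zero}
Let $\SEM$ enjoy Existence, Conservativity and Anti-chain, and let each of its models be supported or closed.
\begin{itemize}
\item[(a)] Model generation is $\NP$-hard. Every problem in $\coNP$ reduces to deciding whether at least one of two single-literal queries succeeds. Hence query answering is not in $\NP$, unless $\NP=\coNP$.
\item[(b)] If $\SEM$ enjoys Relevance, every problem in $\Sigma^p_2$ reduces in the same way.
\item[(c)] If $\SEM$ enjoys Modularity, query answering is $\Sigma^p_2$-hard for a single atom, and model generation is $\FP^{\NP}$-hard.
\end{itemize}
\end{theorem}

No finite look-ahead avoids the fixed point computation behind Theorem~\ref{exist}.

\begin{theorem}\label{ppad}
Fix $1\leq k<\infty$. Model generation is $\PPAD$-hard for every semantics that enjoys Existence, Conservativity, Support and $k$-Anti-chain.
\end{theorem}

Together with matching upper bounds, these results give our main theorem.

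\begin{theorem}[Trichotomy]\label{tri}
For fixed $k$, the optimal complexity of a $k$-adequate semantics is as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & query answering & model generation\\
\hline
$k=0$ & $\Sigma^p_2$-complete & $\FP^{\NP}$-complete\\
$1\leq k<\infty$ & $\NP$-complete & $\PPAD$-complete\\
$k=\infty$ & $\NP$-complete & polynomial time\\
\hline
\end{tabular}
\end{center}
That is, the hardness results hold for every $k$-adequate semantics, and in each row one $k$-adequate semantics, with consistently supported models, meets both upper bounds. For the first two rows these are RAS and $\SET$.
\end{theorem}

Since $\Sigma^p_2=\NP$ iff $\NP=\coNP$, we obtain the answer to our initial question.

\begin{corollary}
Some $0$-adequate semantics has a correct, complete and polynomially bounded proof procedure iff $\NP=\coNP$.
\end{corollary}

The higher cost brings higher expressive power. Let a finite nonempty relational structure $\mathcal D$ be given as a set of facts, including facts that list its domain.

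\begin{theorem}\label{datalog}
Let $Q$ be a $\Sigma^p_2$ class of such structures, over a fixed vocabulary and closed under isomorphism. There are a function-free non-ground normal program $P$ and an atom $q$ such that, under every semantics as in Theorem~\ref{zero}(c), $\que q$ succeeds on the ground version of $P\cup\mathcal D$ iff $\mathcal D\in Q$. In particular, function-free programs under RAS express exactly the $\Sigma^p_2$ classes.
\end{theorem}

This is the expressive power of disjunctive Datalog \cite{EGM97}. We finally delimit the negative result. Call a program \emph{plain} if no negative edge joins two distinct atoms that reach each other by positive paths. Programs without positive cycles are plain, and so are programs without odd cycles.

\begin{proposition}\label{limits}
(a) Any three of Existence, Conservativity, Support and Anti-chain are enjoyed by a modular semantics with polynomial-time model checking.
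(b) There is a modular semantics with Existence, Conservativity and Support, and with polynomial-time model checking and generation, that enjoys Anti-chain on plain programs.
\end{proposition}

\section{Concluding Remarks}\label{concl}

Unless $\NP=\coNP$, the complexity of ASP cannot be kept by a semantics whose models always exist, are supported, and form an anti-chain containing the answer sets. By Proposition~\ref{limits}(b), the obstacle is negation inside a positive loop. Abstract argumentation has no positive loops, which is why cf2 does not meet it. For arbitrary programs, one step of look-ahead restores query answering in $\NP$, and model generation is then $\PPAD$-complete at best.

Our procedure solves a whole component at each expansion. It would be useful to have a finer procedure, closer to resolution, that also works goal by goal inside a component. We have not considered programs with infinite groundings, for which our proof of Theorem~\ref{exist} does not apply.

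\appendix

\section{Background Results}\label{facts}

We use the following published results.
\begin{itemize}
\item[(F1)] The answer set semantics enjoys Modularity \cite{LT94}.

\item[(F2)] The set $W^+$ of true atoms of the well-founded model is the least fixed point of the monotone operator $\Gamma^2$. It satisfies $W^+\subseteq\Gamma(W^+)$, and the false atoms are those outside $\Gamma(W^+)$ \cite{VG93}. In particular, $W^+$ is consistently supported and computable in polynomial time.

\item[(F3)] Given a CNF formula $\varphi$ on variables $X\cup Y$, it is $\Sigma^p_2$-complete to decide whether $\varphi$ is unsatisfiable under some assignment to $Y$ \cite{Sto76}. Computing the lexicographically greatest satisfying assignment of a CNF formula, if there is one, is $\FP^{\NP}$-complete \cite{Kre88}. Reductions between search problems map instances forward and solutions back in polynomial time.

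\item[(F4)] Let a map from a cube to itself be given by a circuit with rational constants and gates for $+$, $-$, $\max$, $\min$ and multiplication by constants. Computing an exact rational fixed point is in $\PPAD$ \cite{EY10}. Among total $\NP$ search problems, $\PPAD$ is closed under polynomial-time Turing reductions \cite{BJ12}.

\item[(F5)] An instance of \textsc{Pure-Circuit} has nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution gives each node a value in $\{0,1,\bot\}$, subject to the following conditions. A NOR gate has two inputs; its output is $1$ if both are $0$, and is $0$ if either is $1$. A PURIFY gate has one input and two outputs; at least one output is in $\{0,1\}$, and both equal the input if the input is in $\{0,1\}$. A solution always exists, and finding one is $\PPAD$-complete \cite[Theorem~2.1]{DFHM22}.

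\item[(F6)] For $Q$ as in Theorem~\ref{datalog}, there is a sentence $\exists\mathbf Y\,\neg\exists\mathbf X\,\forall\bar u\;\psi$ that holds in $\mathcal D$, under any linear order of its domain, iff $\mathcal D\in Q$ \cite{Sto76,EGG96}. Here $\mathbf X,\mathbf Y$ are tuples of relation variables, and $\psi$ is a quantifier-free CNF formula which may use equality and the successor, first and last predicates of the order.
\end{itemize}

\section{Proofs from Section~\ref{main}}\label{proofs}

\subsection{Layering}

\begin{lemma}\label{layer}
Every base $b$ has a unique modular extension $b^*$. Moreover:
\begin{itemize}
\item[(i)] Each of the following passes from $b$ to $b^*$: Existence; Conservativity; $k$-Anti-chain; all models being consistently supported; all models being settled; the models being exactly the answer sets. This also holds within any class of programs closed under the operations $\Pi_U$ and $\Pi/I$.
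\item[(ii)] Model checking for $b^*$ is a conjunction of at most $|\At(\Pi)|$ checks for $b$, which can be listed in polynomial time. If $b$ enjoys Existence, model generation for $b^*$ takes polynomial time and at most $|\At(\Pi)|$ calls to model generation for $b$.
\end{itemize}
\end{lemma}

\begin{proof}
For sets of atoms $K$ and $M$, let $\Pi[K,M]$ consist of the rules with head in $K$ whose literals on atoms outside $K$ are true in $M$, with those literals deleted. Call a nonempty $K$ \emph{$M$-connected} if the edges of $\Pi[K,M]$ make it strongly connected; singletons qualify. Enlarging $K$ preserves edges, so the union of two intersecting $M$-connected sets is $M$-connected. Hence the maximal $M$-connected sets, called \emph{blocks}, partition the atoms. Put $M\in b^*(\Pi)$ iff $M\cap K\in b(\Pi[K,M])$ for every block $K$. An atom outside $\At(\Pi)$ is a block with the empty program, so it is not in $M$. Clearly $b^*$ agrees with $b$ on connected programs.

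Let $U$ be a splitting set, $I=M\cap U$ and $J=M\setminus U$. An $M$-connected set is contained in $U$ or disjoint from it. We have $\Pi[K,M]=\Pi_U[K,I]$ for $K\subseteq U$, and $\Pi[K,M]=(\Pi/I)[K,J]$ for $K$ disjoint from $U$. So the conditions on $M$ are exactly those for $I\in b^*(\Pi_U)$ and $J\in b^*(\Pi/I)$. This is Modularity.

A program that is not connected has a splitting set $U$ with $\emptyset\neq U\subsetneq\At(\Pi)$, and then $\Pi_U$ and $\Pi/I$ have fewer atoms. Uniqueness follows by induction, and we prove (i) by the same induction. Existence is immediate, and the two statements on answer sets follow from (F1). For consistent support, enumerate $I$ before $J$.

For $k$-Anti-chain, note that $M^{(k)}$ contains $I^{(k)}$, computed in $\Pi_U$, and $J^{(k)}$, computed in $\Pi/I$. So if $M^{(k)}\subseteq N$ for a model $N$, we get first $N\cap U=I$ and then $N\setminus U=J$.

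Now let $I$ and $J$ be settled. We have $T_\Pi(M)=T_{\Pi_U}(I)\cup T_{\Pi/I}(J)$, so the set $N=\Gamma_\Pi(T_\Pi(M))$ satisfies $N\cap U\subseteq I$. Take a rule with head outside $U$ that is used in deriving $N$. Its positive body atoms in $U$ lie in $I$, and its negated atoms lie outside $T_\Pi(M)\supseteq I\cup T_{\Pi/I}(J)$. It therefore survives in $\Pi/I$, and in the reduct of $\Pi/I$ by $T_{\Pi/I}(J)$. Hence $N\setminus U\subseteq\Gamma_{\Pi/I}(T_{\Pi/I}(J))\subseteq J$.

For (ii), repeatedly split off a strongly connected component that no edge leaves.
\end{proof}

\subsection{Settled sets}

\begin{lemma}\label{basic}
Let $M$ be settled. If $N$ is consistently supported and $M^{(1)}\subseteq N$, then $N=M$. Moreover, $W^+\subseteq M\subseteq\Gamma(W^+)$.
\end{lemma}

\begin{proof}
By (\ref{cs}), $M^{(1)}=T_\Pi(M)$ and $N\subseteq\Gamma(N)\subseteq\Gamma(T_\Pi(M))\subseteq M\subseteq N$. Again by (\ref{cs}), $\Gamma^2(M)\subseteq\Gamma(T_\Pi(M))\subseteq M$. So $W^+\subseteq M$ by (F2), and $M\subseteq\Gamma(M)\subseteq\Gamma(W^+)$.
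\end{proof}

\begin{proof}[Proof of Theorem~\ref{exist}]
We may assume $n=|\At(\Pi)|\geq1$. For $h\in[0,n]^{\At(\Pi)}$, a rule $r$ and an atom $A$, define
\begin{align*}
v_h(r)&=\min\big(\{n\}\cup\{h_B-1:B\in\mathit{pos}(r)\}\cup\{n(1-h_C):C\in\mathit{neg}(r)\}\big),\\
F(h)_A&=\max\big(\{0\}\cup\{v_h(r): r\text{ has head }A\}\big).
\end{align*}
The map $F$ is continuous and sends the cube to itself. By Brouwer's theorem it has a fixed point $h$. We show that $M=\{A:h_A\geq1\}$ is settled.

Suppose $h_A>0$, and take a rule $r$ with head $A$ and $v_h(r)=h_A$. Then $h_B\geq h_A+1$ for $B\in\mathit{pos}(r)$, and $h_C<1$ for $C\in\mathit{neg}(r)$. Thus $r$ is supported in $M$, and $A\in T_\Pi(M)$. Enumerating $M$ by non-increasing value of $h$ shows that it is consistently supported.

It also follows that $h_C=0$ for every $C\notin T_\Pi(M)$. So $n(1-h_C)=n$ for each negated atom $C$ of each rule that survives in the reduct by $T_\Pi(M)$. By induction on $t$, an atom $A$ derived from this reduct in round $t$ has $h_A\geq n-t+1$. The least model is reached within $n$ rounds, hence $\Gamma(T_\Pi(M))\subseteq M$.

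Membership in $\PPAD$ follows by applying (F4) to $F$. By Lemma~\ref{basic}, the semantics consisting of all settled sets satisfies the hypotheses of Theorem~\ref{ppad} with $k=1$. That theorem, proved independently below, gives hardness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{set}]
First consider a connected program without odd cycles; the following argument is classical (cf.~\cite{PY97}). Colour each atom by the parity of the number of negative edges on a walk from a fixed atom. This is well defined exactly when there is no odd cycle, which can thus be tested in polynomial time. Positive edges preserve the colour and negative edges change it. So, for a colour class $H$, the set $\Gamma(M)\cap H$ depends only on $M\setminus H$, and $\Gamma(M)\setminus H$ only on $M\cap H$. Since $\Gamma^2(W^+)=W^+$, the set $(W^+\cap H)\cup(\Gamma(W^+)\setminus H)$ is an answer set.

Together with the existence of settled sets, this shows that $b_1$ enjoys Existence and that its generation problem is in $\PPAD$. Also, $b_1$ enjoys Conservativity, consists of settled sets, and can be checked in polynomial time. Parts (a) and (b) now follow from Lemmas~\ref{layer} and~\ref{basic} and from (F4).

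For (c), each $K$ is a splitting set of the current residual program. By Modularity, every reachable table $(U,I,\Pi')$ satisfies $I\cup N\in\SET(\Pi)$ for all $N\in\SET(\Pi')$. Such an $N$ exists and is disjoint from $U$, so $I\cup N$ satisfies all the queries that have succeeded. Conversely, let a model $M$ satisfy the queries, and always choose $J=M\cap K$. By Modularity this choice is legal, and it preserves $I=M\cap U$ and $M\setminus U\in\SET(\Pi')$. So all the queries succeed. Each expansion adds at least one atom to $U$.
\end{proof}

\subsection{The lower bounds for anti-chains}

We regard propositional literals as atoms, write $\bar\ell$ for the complement of $\ell$, and let $\Lit(X)$ be the set of literals on $X$. An assignment to $X$ is a subset of $\Lit(X)$ with exactly one literal from each complementary pair.

Let $\varphi$ be a CNF formula on disjoint sets of variables $X$ and $Y$, with clauses $c_1,\ldots,c_m$, $m\geq1$. The \emph{tester} for $\varphi$, with start atom $p_0$ and a list of literals $\gamma$ as its guard, consists of the rules
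\[
\ell\ar\gamma,p_0,\no\bar\ell\quad(\ell\in\Lit(X)),
\qquad
p_t\ar\gamma,p_{t-1},\ell\quad(1\leq t\leq m,\ \ell\in c_t).
\]
Its \emph{private atoms} are $\Lit(X)\cup\{p_1,\ldots,p_m\}$. Copies of a tester have disjoint private atoms, marked by superscripts, and share $\Lit(Y)$. Descending along the $p_t$ gives the following observation.
\begin{itemize}
\item[($*$)] Suppose $p_m\in M$, and every private atom in $M$ is the head of a rule of the tester that is supported in $M$. Then $M\cap\Lit(X)$ has no complementary pair, and $M$ meets every clause.
\end{itemize}

The program $G(\varphi)$ contains three copies of the tester, indexed by $i$ modulo~$3$. Copy $i$ has start atom $s_i$ and guard $\gamma_i=(s_i,\no s_{i+1})$. Let $Z_i$ consist of $s_i$ and the private atoms of copy $i$, and let $Z=Z_0\cup Z_1\cup Z_2\cup\{w,e\}$. The other rules of $G(\varphi)$ are, for each $i$:
\[
\begin{array}{lll}
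r_1. & s_i\ar\no s_{i+1} & \\
r_2. & A\ar\gamma_i,\,p^i_m & (A\in Z_{i-1}\cup\{w\})\\
r_3. & s_{i+1}\ar\gamma_i,\,x^i,\,\bar x^i & (x\in X)\\
r_4. & s_{i+1}\ar\gamma_i,\,\no\ell^i_1,\ldots,\no\ell^i_d & (\ell_1\vee\cdots\vee\ell_d\text{ a clause})\\
r_5. & A\ar s_0,s_1,s_2 & (A\in Z\setminus\{s_0,s_1,s_2\})
\end{array}
\]
where $\ell^i=\ell$ for $\ell\in\Lit(Y)$. Thus a copy that finds a satisfying assignment saturates the preceding copy. Rules $r_3$--$r_5$ serve only to control the closed sets. For an assignment $\sigma$ to $Y$, let $G_\sigma=G(\varphi)/\sigma$, the splitting set being $\Lit(Y)$.

\begin{lemma}\label{gadget}
Let $M\subseteq Z$ be supported or closed for $G_\sigma$. If $\varphi$ is satisfiable under $\sigma$, then $M$ is comparable by inclusion with an answer set of $G_\sigma$ that contains $w$ and not $e$. Otherwise, $w\notin M$ or $e\in M$.
\end{lemma}

\begin{proof}
We read the atoms of $\Lit(Y)$ as having the truth values given by $\sigma$. For an assignment $\tau$ to $X$ such that $\sigma\cup\tau$ satisfies $\varphi$, put
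\[
N_i(\tau)=\{s_i,p^i_1,\ldots,p^i_m,w\}\cup\tau^i\cup Z_{i-1}.
\]

\emph{Each $N_i(\tau)$ is an answer set.} It contains $s_i$ and $s_{i-1}$, but not $s_{i+1}$. So the reduct deletes the testers and the rules $r_1$--$r_4$ of the two indices other than $i$. It also deletes the rules $r_4$ of index $i$, since every clause is satisfied. The remaining rules derive $s_i$, then $\tau^i$, then $p^i_1,\ldots,p^i_m$, and then $Z_{i-1}\cup\{w\}$. Rules $r_3$ and $r_5$ never apply.

\emph{A supported $M$ is contained in some $Z_i$ or in some $N_i(\tau)$.} Every rule with a head $s_j$ negates one of $s_0,s_1,s_2$. So $M$ does not contain all three, and $r_5$ is not supported in $M$. Rules $r_3$ and $r_4$ negate their own heads, so they support no atom of $M$. If one of the other rules, of index $i$, supports an atom of $M$, then $\gamma_i$ is true in $M$. The three guards exclude each other. Hence, for one index $i$, all the atoms of $M$ are supported by tester $i$ and by the rules $r_1,r_2$ of that index. If $p^i_m\notin M$, then $M\subseteq Z_i$. If $p^i_m\in M$, then ($*$) applies to copy $i$, because $r_2$ of index $i$ has no head in $Z_i$. So the literals of copy $i$ in $M$ extend to $\tau^i$ for a satisfying $\tau$, and $M\subseteq N_i(\tau)$.

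\emph{A closed $M$ equals $Z$ or contains some $N_i(\tau)$.} By $r_1$, at most one of $s_0,s_1,s_2$ is missing from $M$. If none is missing, then $M=Z$ by $r_5$. If $s_{i+1}$ is missing, then $\gamma_i$ is true. The tester forces at least one literal of each pair $x^i,\bar x^i$ into $M$, and $r_3$ allows at most one. By $r_4$, the resulting assignment $\tau$ satisfies $\varphi$ under $\sigma$. Closure under the tester and $r_2$ gives $N_i(\tau)\subseteq M$.

If a satisfying $\tau$ exists, then $Z_i\subseteq N_{i+1}(\tau)\subseteq Z$, and the first assertion follows. If none exists, then $M\subseteq Z_i$ for some $i$, or $M=Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{zero}]
By Conservativity and Anti-chain, a model that is comparable with an answer set is equal to it. So Lemma~\ref{gadget} gives, for every $M\in\SEM(G_\sigma)$,
\begin{equation}\label{force}
\varphi\text{ is satisfiable under }\sigma\iff w\in M\text{ and }e\notin M.
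\end{equation}

(a) Take $Y=\emptyset$. Models of $G(\varphi)$ exist, and each of them reveals whether $\varphi$ is satisfiable. Moreover, $\varphi$ is unsatisfiable iff $\que\no w$ or $\que e$ succeeds.

(b) Let $\mathit{Ch}(Y)=\{\ell\ar\no\bar\ell:\ell\in\Lit(Y)\}$. Its answer sets are the assignments to $Y$. Each supported set is contained in one of them, and each closed set contains one. So its models are exactly the assignments.

Let $\Pi=\mathit{Ch}(Y)\cup G(\varphi)$. By Relevance, as $M$ ranges over $\SEM(\Pi)$, the set $\sigma=M\cap\Lit(Y)$ ranges exactly over the assignments. The set $M\cap Z$ is supported or closed for $G_\sigma$. By (F1), adding $\sigma$ to an answer set of $G_\sigma$ gives an answer set of $\Pi$. Hence Lemma~\ref{gadget} yields (\ref{force}) for $M$ too. So $\que\no w$ or $\que e$ succeeds iff $\varphi$ is unsatisfiable under some $\sigma$, and (F3) applies.

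(c) The empty program has only the model $\emptyset$, and the fact $A$ has only the model $\{A\}$. By Modularity, an atom defined by non-recursive rules over lower layers is therefore true in a model exactly when the body of one of its rules is true. Adding $q\ar\no w$ and $q\ar e$ to $\Pi$ thus reduces the problem in (b) to $\que q$.

For generation, let $\psi(x_1,\ldots,x_n)$ be a CNF formula, and put
\[
\varphi_j=\psi(y_1,\ldots,y_{j-1},x_j,\ldots,x_n)\wedge x_j .
\]
For $j=1,\ldots,n$, stack a fresh copy of $G(\varphi_j)$, with $Y=\{y_1,\ldots,y_{j-1}\}$ and distinguished atoms $w_j,e_j$, and then the rules $y_j\ar w_j,\no e_j$ and $\bar y_j\ar\no y_j$. By Modularity, (\ref{force}) and induction on $j$, every model contains exactly one of $y_j,\bar y_j$. It contains $y_j$ iff $\varphi_j$ is satisfiable under the earlier values. So, if $\psi$ is satisfiable, every model displays its lexicographically greatest satisfying assignment. Evaluating $\psi$ on the displayed assignment detects the unsatisfiable case, and (F3) concludes the proof.
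\end{proof}

\subsection{The lower bound for finite look-ahead}

\begin{proof}[Proof of Theorem~\ref{ppad}]
Take an instance of \textsc{Pure-Circuit}. We turn it first into a network and then into a program.

\medskip\noindent\emph{The network.} Its arcs are triples $(u,\theta,v)$, with nodes $u\neq v$ and $\theta\in\{k,2k\}$. A NOR gate with inputs $u,v$ and output $z$ gives the arcs $(u,k,z)$ and $(v,k,z)$. A PURIFY gate with input $u$ and outputs $v,z$ gives two new nodes $v',z'$ and the arcs $(u,k,v')$, $(u,2k,z')$, $(v',k,v)$ and $(z',k,z)$.

Let $\lambda$ map the nodes to $\{0,\ldots,3k\}$. Give node $v$ the value $0$ if $\lambda(v)=0$, the value $1$ if $\lambda(v)>2k$, and $\bot$ otherwise. Call $\lambda$ \emph{balanced} if, for every $v$:
\begin{itemize}
\item[(B1)] if $\lambda(u)>\theta$ for some arc $(u,\theta,v)$, then $\lambda(v)=0$;
\item[(B2)] if $\lambda(u)\leq\theta-k$ for all arcs $(u,\theta,v)$, then $\lambda(v)>2k$.
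\end{itemize}
A balanced $\lambda$ gives a solution of the instance. For NOR gates this is immediate. A node with one incoming arc negates any input value in $\{0,1\}$, so a PURIFY gate copies such a value to both outputs. Finally, $v'$ has value $0$ if $\lambda(u)>k$, and $z'$ has value $1$ if $\lambda(u)\leq k$. So one of $v,z$ always has a value in $\{0,1\}$.

\medskip\noindent\emph{The program.} Let $\varphi$, with $m$ clauses and $Y=\emptyset$, be a CNF formula whose satisfying assignments encode the solutions of the instance. Two variables per node and a bounded number of clauses per gate suffice. By (F5), $\varphi$ has a satisfying assignment $\tau$, which the construction does not need to know.

Each node $v$ of the network owns atoms $a^v_1,\ldots,a^v_{3k}$, the private atoms of a copy of the tester for $\varphi$, and atoms $p^v_{m+1},\ldots,p^v_{m+k}$. Its \emph{flag} is $w^v=p^v_{m+k}$. Its \emph{attackers} are the atoms $a^u_{\theta+1}$ for the arcs $(u,\theta,v)$. Let $\gamma_v$ list $\no w^u$ for all $u\neq v$, and let $\alpha_v$ list the negations of the attackers of $v$. The \emph{own rules} of $v$ are its tester, with start atom $a^v_{3k}$ and guard $\gamma_v$, together with
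\[
\begin{array}{ll}
a^v_1\ar\gamma_v,\alpha_v, & \\
a^v_j\ar\gamma_v,a^v_{j-1} & (1<j\leq3k),\\
p^v_t\ar\gamma_v,p^v_{t-1} & (m<t\leq m+k).
\end{array}
\]
Let $R_v$ consist of the atoms of all the other nodes, except their flags and the attackers of $v$. The program $\Pi$ contains the own rules of all nodes, and the \emph{saturation rules} $A\ar w^v$ for $A\in R_v$.

For each $v$, the set
\[
N_v=\{a^v_1,\ldots,a^v_{3k}\}\cup\tau^v\cup\{p^v_1,\ldots,p^v_{m+k}\}\cup R_v
\]
is an answer set. Indeed, it contains $w^v$, no other flag, and no attacker of $v$. So the reduct deletes the own rules of all the other nodes. The own rules of $v$ derive the first three parts of $N_v$, and then $w^v$ derives $R_v$. No other saturation rule applies.

\medskip\noindent\emph{Decoding a model.} Let $M$ be any model of $\Pi$. It is supported, and one of the following is the case.
\begin{itemize}
\item $M$ contains a flag $w^v$. A flag is the head of no saturation rule, so $\gamma_v$ is true and $M$ contains no other flag. Hence the atoms of $v$ in $M$ are supported by own rules, and $p^v_m\in M$. By ($*$), we read off a satisfying assignment of $\varphi$, and thus a solution.
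\item $M$ contains no flag, but contains some $p^v_m$. All its atoms are supported by own rules, and ($*$) again gives a solution.
\item $M$ contains no flag and no $p^v_m$. All its atoms are supported by own rules, so the atoms $a^v_j$ in $M$ form an initial segment. Let $\lambda(v)$ be its length. We show that $\lambda$ is balanced.
\end{itemize}
Condition (B1) holds because $a^v_1$ can be supported only if no attacker of $v$ is in $M$.

For (B2), note that $M$ contains no $p^v_t$ with $t\geq m$. By induction on $j\leq k$, the set $M^{(j)}$ contains no $p^v_t$ with $t\geq m+j$, and hence no flag. So only own rules are used in computing $M^{(k)}$. It follows that, for $j\leq k$, the atom $a^u_i$ is in $M^{(j)}$ only if $i\leq\lambda(u)+j$.

Suppose (B2) fails at $v$. Then $\lambda(u)+k\leq\theta$ for all arcs $(u,\theta,v)$, so $M^{(k)}$ contains no attacker of $v$. Also $\lambda(v)\leq2k$, so $a^v_{3k}\notin M^{(k-1)}$. Hence the only atoms of $v$ in $M^{(k)}$ are among the $a^v_j$. Therefore $M^{(k)}\subseteq N_v$. Conservativity and $k$-Anti-chain give $M=N_v$, which is impossible since $M$ contains no flag.

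In all three cases a solution is obtained from $M$ in polynomial time.
\end{proof}

\subsection{The remaining results}

\begin{proof}[Proof of Theorem~\ref{tri}]
Theorems~\ref{zero}(c) and~\ref{ppad} give all the lower bounds except $\NP$-hardness. For the latter, take the tester for $\varphi$ with empty guard and $Y=\emptyset$, and add the fact $p_0$. By Conservativity, $\que p_m$ succeeds if $\varphi$ is satisfiable. The converse holds by Support and ($*$).

For $k=0$, RAS is $0$-adequate by Lemma~\ref{layer}. Being an MCS is a $\coNP$ property, so query answering is in $\Sigma^p_2$. To generate an MCS with an $\NP$ oracle, scan the atoms and keep one whenever some consistently supported set contains it together with those already kept. By Lemma~\ref{layer}(ii), model generation is in $\FP^{\NP}$.

For $1\leq k<\infty$, use Theorem~\ref{set}.

For $k=\infty$, let $b(\Pi)$ consist of $W^+$ and the answer sets. Each such set $M$ is consistently supported and satisfies $\Gamma^2(M)=M$. If $M^{(\infty)}\subseteq N$ with $N\in b(\Pi)$, then $\Gamma(M)\subseteq N$, and so $N\subseteq\Gamma(N)\subseteq\Gamma^2(M)=M\subseteq N$. By Lemma~\ref{layer} and (F2), $b^*$ is $\infty$-adequate, with polynomial-time model checking and generation.
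\end{proof}

\begin{proof}[Proof of Theorem~\ref{datalog}]
Take the sentence in (F6). On a given domain, the conjunction of all the ground instances of $\psi$ is a CNF formula $\varphi$. Let $X$ consist of the ground atoms of $\mathbf X$, and let $Y$ consist of those of its other predicates. Order its clauses first by the tuple $\bar u$ and then by their position in $\psi$. Above the facts, $P$ has four layers.
\begin{enumerate}
\item Rules as in $\mathit{Ch}$ choose $\mathbf Y$ and a binary relation $<$.
\item Non-recursive rules define an atom $\mathit{ord}$, which says that $<$ is a strict linear order. They also define equality, the successor, first and last predicates on elements and on tuples, and the complements of these and of the input relations. All these relations are first-order definable.
\item The rules of $G(\varphi)$, with $\mathit{ord}$ added to each body. Each rule schema is expressed by finitely many non-ground rules, since the clauses are instances of finitely many patterns. The atoms $p^i_t$ take $\bar u$ as arguments, and layer~2 identifies the first clause, the last clause and consecutive clauses.
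\item The rules $q\ar\mathit{ord},\no w$ and $q\ar\mathit{ord},e$.
\end{enumerate}
As in the proof of Theorem~\ref{zero}, the models of layer~1 are exactly the possible choices, and the facts and layers~2 and~4 have their usual meaning. If $\mathit{ord}$ is false, so is $q$. Otherwise layer~3 simplifies to $G_\sigma$, for the assignment $\sigma$ given by the lower layers. By (\ref{force}), $q$ then holds iff $\exists\mathbf X\,\forall\bar u\;\psi$ is false. By Existence, every choice extends to a model. So $\que q$ succeeds iff $\mathcal D\in Q$.

For fixed $P$, the ground program has size polynomial in $\mathcal D$. The upper bound for RAS follows from Theorem~\ref{tri}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{limits}]
(a) By Lemma~\ref{layer}, it suffices to give bases. Without Existence, take the answer sets. Without Conservativity, take $\{\emptyset\}$. Without Anti-chain, take $b_1$. Without Support, take the maximal sets $M$ with $M\subseteq\Gamma(M)$. These include the answer sets. The condition $M\subseteq\Gamma(M)$ is inherited by subsets, so maximality can be checked by adding one atom at a time.

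(b) List the strongly connected components $K_1,\ldots,K_d$ of the graph of positive edges, so that no positive edge leads to a later component. Start from $\emptyset$. For $j=1,\ldots,d$, add atoms of $K_j$ one at a time, keeping the set consistently supported, until none can be added. Break all ties by a fixed order of the atoms, and call the result $M$. Let $b(\Pi)$ consist of $M$ and the answer sets. Plain programs are closed under $\Pi_U$ and $\Pi/I$. So, by Lemma~\ref{layer}, it suffices to show that $M$ is an MCS when $\Pi$ is plain.

Suppose $N\supsetneq M$ is consistently supported. Let $j$ be least such that $K_j$ meets $N\setminus M$, and let $A$ be the first atom of $K_j\cap(N\setminus M)$ in the enumeration of $N$. Let $M'$ be the set reached at the end of phase $j$. We enumerate $M'\cup\{A\}$ as follows. First come the atoms in $K_1,\ldots,K_{j-1}$, with the order and the rules they have in $N$. Next come the atoms of $M'\cap K_j$, with the order and the rules they have in $M'$; these rules do not negate $A$, because $\Pi$ is plain. Last comes $A$, with its rule from $N$, whose positive body lies in $M'$ by the choice of $j$ and $A$. Thus $M'\cup\{A\}$ is consistently supported, which contradicts the termination of phase $j$.
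\end{proof}

\end{document}
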